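# Scaffold with Stochastic Gradients: A Sharp Threshold for Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mangold, Durmus, Dieuleveut and Moulines (2025) proved that stochastic Scaffold, with step size $\gamma$ and $H$ local steps on $L$-smooth losses, is stable when $\gamma LH\lesssim 1$. We determine how far this condition can be relaxed. Scaffold remains stable in mean square when $\gamma L\log(eH)\le 1/32$. Once $\gamma L\log H$ exceeds a universal constant, it can diverge exponentially. Our example has two clients, full participation, i.i.d. smooth and strongly convex sample losses, and no gradient noise at the solution. Thus no step size, however small, is safe for every number of local steps. As a consequence, accelerated communication on problems with condition number $\kappa$ requires $\Theta(\sqrt\kappa\log\kappa)$ local steps per round, whereas ProxSkip needs $O(\sqrt\kappa)$ on average.

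## 1 Introduction

We consider $N$ clients that jointly seek

$$\theta^\star\in\arg\min_{\theta\in\mathbb R^d}\frac1N\sum_{c=1}^N f_c(\theta),\qquad f_c(\theta)=\mathbb E\big[F_c^{Z_c}(\theta)\big].$$

In FedAvg (McMahan et al., 2017), each client runs $H$ steps of SGD between two averaging rounds. Scaffold (Karimireddy et al., 2020) adds control variates that cancel the resulting drift.

Mangold et al. (2025) study Scaffold as a Markov chain. Their results on linear speed-up and bias rest on convergence to a stationary law and on a uniform second-moment bound (their Theorems 4.2 and 4.4). Both assume $\gamma H(L+\mu)\le1$, where $\mu$ is the strong convexity constant.

One may suspect that this restriction is an artifact of the proof. ProxSkip differs from Scaffold only in drawing the number of local steps at random, and it is stable for $\gamma\le1/(2L)$ however rarely it communicates (Mishchenko et al., 2022, Theorem 5.5). We show that the restriction can be weakened exponentially, but cannot be removed.

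| | Local steps | Condition | Conclusion |
|---|---|---|---|
| Mishchenko et al. (2022) | random | $\gamma L\lesssim1$ | stable |
| Mangold et al. (2025) | fixed | $\gamma LH\lesssim1$ | stable |
| **Theorem 4.1** | fixed | $\gamma L\log(eH)\lesssim1$ | stable |
| **Theorem 4.2** | fixed | $\gamma L\log H\gtrsim1$ | can diverge |

Our contributions are the following.

- **Scaffold can diverge at every step size.** This is our main result. In the example, Scaffold starts at the solution with zero control variates and moves away from it at a geometric rate.
- **The threshold is $\gamma L\log H\asymp1$.** A stability theorem matches the example up to a universal constant.
- **Fixed round lengths cost a logarithm.** Compared with ProxSkip, accelerated Scaffold needs more local steps by a factor of order exactly $\log\kappa$.

**Notations.** Norms are Euclidean, $\kappa=L/\mu$, and $e_1,\dots,e_D$ is the standard basis of $\mathbb R^D$. The *block* $z$ of a vector in $\mathbb R^D\otimes\mathsf E$ is its component in $e_z\otimes\mathsf E$. The letter $C$ and the symbol $O(\cdot)$ stand for universal constants, which may change from line to line.

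## 2 Federated Learning and Scaffold

**Assumptions.**

- **A1 (Strong convexity).** Each $f_c$ is $\mu$-strongly convex.
- **A2 (Smoothness).** Each sample loss $F_c^z$ is convex and $L$-smooth.
- **A3 (Variance at the solution).** For each $c$, $\mathbb E\|\nabla F_c^{Z_c}(\theta^\star)-\nabla f_c(\theta^\star)\|^2\le\sigma_\star^2$.

Convexity of the samples gives the co-coercivity inequality on which Mangold et al. (2025) rely.

**Scaffold.** We use their Algorithm 1. In round $t$, client $c$ starts from $\theta_c^{t,0}=\theta^t$ and draws fresh independent samples. The updates are

$$\theta_c^{t,h+1}=\theta_c^{t,h}-\gamma\big(\nabla F_c^{Z_c^{t,h+1}}(\theta_c^{t,h})+\xi_c^t\big),\qquad 0\le h<H,$$

$$\theta^{t+1}=\frac1N\sum_c\theta_c^{t,H},\qquad \xi_c^{t+1}=\xi_c^t+\frac{\theta_c^{t,H}-\theta^{t+1}}{\gamma H},$$

with $\sum_c\xi_c^0=0$. Setting $\xi_c^\star=-\nabla f_c(\theta^\star)$, their Lyapunov function is

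$$\Psi^t=\|\theta^t-\theta^\star\|^2+\frac{\gamma^2H^2}{N}\sum_c\|\xi_c^t-\xi_c^\star\|^2 .$$

## 3 Related Work

**Analyses of Scaffold.** For quadratic objectives, Mangold and Moulines (2025) prove convergence with any number of local steps. Tang and Peng (2026) refine the stationary bias at small step sizes. Hu and Huang (2023) and Guo et al. (2023) sharpen the analysis of ProxSkip.

The closest lower bound is due to Tovmasyan et al. (2026). They show that a factor $\log(1+\gamma HL)$ is necessary in the noise term of Scaffold with minibatch ("Option I") control variates. That result concerns the size of a bounded error, and its sample losses need not be convex or $L$-smooth. We know of no earlier divergence example under A1–A3 with full participation and $\gamma\le1/L$.

**The last iterate of SGD.** Our stability proof uses the suffix averages of Shamir and Zhang (2013). A condition like ours appears in the SGD rates of Attia et al. (2025) and Garrigos et al. (2025). SGD itself does not need it: Schliserman and Koren (2026) obtain near-optimal rates under interpolation for every constant step size below $2/L$.

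**Constructions of hard instances.** The logarithmic rise of a last iterate is the phenomenon behind the nonsmooth examples of Harvey et al. (2019) and Zamani and Glineur (2023). As in Goujaud et al. (2023), we prescribe an orbit, realize it with a squared distance to a convex set, and then mollify. Our recursive kernel on sample histories is in the spirit of string kernels (Lodhi et al., 2002).

## 4 The Stability Threshold of Scaffold

### 4.1 Stability Below the Threshold

**Theorem 4.1.** *Assume A1–A3 and $\gamma L\log(eH)\le1/32$. Let $\varrho^{-1}=208\big(\frac1{\gamma\mu H}+\gamma LH\big)$. Then, for all $T\ge0$,*

$$\mathbb E\Psi^T\le(1-\varrho)^T\Psi^0+10\,\varrho^{-1}\gamma^2H\log(eH)\,\sigma_\star^2 .$$

The proof is in Appendix B. In particular, Scaffold converges linearly when $\sigma_\star=0$.

### 4.2 Divergence Above the Threshold

**Theorem 4.2.** *There is a universal constant $C_\star$ with the following property. Suppose that*

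$$\gamma L\le1,\qquad \gamma L\log H\ge C_\star,\qquad 0<\gamma\mu\le H^{-7/4},$$

*and let $\alpha\in(0,1)$. There is a finite-dimensional problem with two clients, each sampling uniformly from finitely many losses, such that:*

1. *Every sample loss is $C^\infty$, $\mu$-strongly convex and $L$-smooth, with bounded derivatives of each order at least two.*
2. *We have $\sigma_\star=0$, and all sample Hessians equal $\mu\,\mathrm{Id}$ near $\theta^\star$.*
3. *If Scaffold starts from $\theta^0=\theta^\star$ and $\xi^0_1=\xi^0_2=0$, then for every $T\ge H$,*

$$\mathbb P\Big(\|\theta^t-\theta^\star\|\ge(1+1/H)^t\ \text{ for all }H\le t\le T\Big)\ge(1-\alpha)^T .$$

*In particular, taking $\alpha\le1/(H+1)$ gives $\mathbb E\|\theta^T-\theta^\star\|^2\ge(1+1/H)^T$ for all $T\ge H$.*

We construct the problem in Section 5 and finish the proof in Appendix E.

The example satisfies assumptions A1–A6 of Mangold et al. (2025), with no noise and no Hessian heterogeneity at the solution. Yet the law of its iterates moves infinitely far, in 2-Wasserstein distance, from every law with a finite second moment. Their Theorems 4.2 and 4.4 therefore fail above the threshold. Their speed-up theorems also restrict how fast the variance grows away from $\theta^\star$, and we do not impose that restriction.

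The growth is not confined to rare events, since $\alpha$ can be made arbitrarily small at fixed $\gamma$, $H$, $L$ and $\mu$. We do not claim almost sure divergence.

### 4.3 The Number of Local Steps Needed for Acceleration

Call $(\gamma,H)$ *$A$-accelerated* if $\gamma\le1/L$ and, for every initialization and every problem satisfying A1–A3 with $\sigma_\star=0$,

$$\sup_T\ e^{T/(A\sqrt\kappa)}\,\mathbb E\Psi^T<\infty .$$

**Corollary 4.3.** *Fix $A\ge624$. For all sufficiently large $\kappa$, the smallest $H$ in an $A$-accelerated pair satisfies*

$$\frac{\sqrt\kappa\log\kappa}{16AC_\star}\le H\le\lceil32\sqrt\kappa\log\kappa\rceil .$$

The proof is in Appendix E. ProxSkip attains the accelerated rate with $\gamma=1/(2L)$ and $O(\sqrt\kappa)$ expected local steps per round.

## 5 Explicit Construction of a Diverging Problem

The control variate of client 1 pushes one coordinate, the *height*, down against a convex wall. The last local iterate would normally lie inside the wall, and the next update would weaken the push. We arrange for the sampling noise to lift the height by order $\log H$ just before step $H$. The update then strengthens the push. The losses are homogeneous, so the noise grows in proportion and the process repeats.

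Two difficulties remain. The samples are i.i.d., so the iterate must count its own steps. The mechanism must also be reset in each round, which is the role of client 2.

Multiplying the losses and control variates by $\gamma$, we take the step size to be one. Set

$$\eta=\gamma L/3,\qquad\delta=1/\lfloor H^{1/100}\rfloor,\qquad R=\delta^{-6},\qquad\ell=R^7 .$$

By increasing $C_\star$, we may assume that $H$ is as large as needed and that $\delta\le\eta\le1/3$. Note that $\sqrt H\ge\delta^{-8}\ell$.

### 5.1 A Family of Local Trajectories

Samples are uniform on $\{1,\dots,D\}$, where $D\ge H^5$. A *word* $v=(z_1,\dots,z_h)$ is a sequence of $|v|=h\le H$ distinct letters from this set. Its prefix of length $j$ is $v_j$.

**Lemma 5.1.** *There is a universal $\epsilon>0$ for which the following objects exist: finite-dimensional spaces $\mathsf P$ and $\mathsf E$; a unit vector $o\in\mathsf E$; vectors $p_h,n_h\in\mathsf P$ and numbers $\phi_h$, for $0\le h\le H$; and vectors $y_v,g_v\in\mathbb R^D\otimes\mathsf E$, for $\ell\le|v|\le H$, supported on the blocks indexed by the letters of $v$. They satisfy:*

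*(i) If $|v|=h$ and $|v'|=h'$, then*

$$\langle n_h,p_{h'}\rangle+\langle g_v,y_{v'}\rangle\le\phi_{h'}+C\delta^2 .$$

*When $v=v'$, the left side is at least $\phi_h-C\delta^2$.*

*(ii) If $v=(z_1,\dots,z_H)$, each of the following has sum at most $\delta\sqrt H$ over $\ell\le h<H$:*

$$|\phi_{h+1}-\phi_h|,\qquad \sqrt H\,\big\|p_{h+1}-(1-\tfrac8H)p_h+\tfrac1Hn_h\big\|,\qquad\big\|y_{v_{h+1}}-(1-\tfrac8H)y_{v_h}+g_{v_h}-e_{z_{h+1}}\otimes o\big\| .$$

*(iii) We have $\|p_h\|\le C$, $\|p_{h+1}-p_h\|\le C/(\delta H)$, $\|n_h\|+|\phi_h|\le C/\delta$, $\|g_v\|\le C\delta^3$ and $\|y_v\|\le C\sqrt H$. If $|v|\in\{\ell,H\}$, then $\|y_v\|\le C\delta\sqrt H$.*

*(iv) We have $\langle p_H-p_0,p_h\rangle\le-1$ for all $h$, and $\langle n_H,p_H\rangle\ge2\epsilon\log(1/\delta)-C$.*

The proof is in Appendix C. Property (i) says that a single convex wall almost fits the trajectories of all words. Property (ii) says that these trajectories almost follow SGD. Property (iv) gives the final rise.

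### 5.2 The Two Clients

Write the parameter as

$$x=(a,p,y,w)\in\mathbb R\times\mathsf P\times(\mathbb R^D\otimes\mathsf E)\times\mathbb R^D,$$

where $a$ is the height, and let $e_0=(1,0,0,0)$. Define

$$G_{v,z}=\big(-1,\ n_{|v|}/\sqrt H,\ g_v-e_z\otimes o,\ 0\big),\qquad\mathcal C_z=\{x:\langle G_{v,z},x\rangle\le0\text{ for all }v\text{ with }|v|\ge\ell\},$$

$$\nu=\frac{p_H-p_0}{\|p_H-p_0\|},\qquad W=\|p_H-p_0\|-\langle\nu,p_0\rangle,\qquad\mathcal K=\{x:\langle\nu,p\rangle+\|w\|\le0\}.$$

Lemma 5.1 gives $1/C\le W\le C$. Let

$$\mathbf A=\frac12\begin{pmatrix}1&1\\-1&1\end{pmatrix},\qquad\mathbf b=\frac12\begin{pmatrix}1\\-1\end{pmatrix},\qquad\Sigma=B^2\sum_{j\ge0}\mathbf A^j\mathbf b\mathbf b^\top(\mathbf A^\top)^j,$$

where $B>0$ is chosen so that $\Sigma_{11}=W^2$. Since $\sqrt2\mathbf A$ is a rotation, $\operatorname{tr}\Sigma=B^2$. Also $B\le2W$.

With $\eta'=\eta/(1+B^2)$, the *ideal losses* are

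$$F_1^z(x)=\frac\eta2\operatorname{dist}^2(x,\mathcal C_z)+F_{\rm reset}(x)+\frac4H\|x\|^2,\qquad F_2^z(x)=\frac{\eta'}2(a-Bw_z)^2,$$

$$F_{\rm reset}(x)=\frac\eta4\operatorname{dist}^2(x,\mathcal K)+\frac{\delta^3}2\|w\|^2 .$$

They are convex, nonnegative, $(2\eta+8/H)$-smooth and positively homogeneous of degree two.

To obtain the *actual losses*, smooth these as in Appendix A and add $\gamma\mu\|x\|^2/2$. Then add the linear term $a$ for client 1 and $-a$ for client 2. The result is $3\eta$-smooth. Dividing by $\gamma$ gives items 1 and 2 of Theorem 4.2, with $\theta^\star=0$.

In our normalization $\xi_1^\star=-e_0$. Put $u=H(\xi_1+e_0)$, which absorbs the linear terms. Each local step is then a gradient step followed by a shift, equal to $-u/H$ for client 1 and $u/H$ for client 2. If $x^H$ and $x'^H$ are the two endpoints, then

$$\theta^+=\tfrac12(x^H+x'^H),\qquad u^+=u+\tfrac12(x^H-x'^H).\tag{1}$$

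### 5.3 One Round of Scaffold

Call $(\vartheta,\upsilon)\in\mathbb R^D\times\mathbb R^D$ *admissible* if $\big|\|\vartheta\|-W\big|\le\delta$ and $\|\upsilon\|\le2B$. Such a pair defines a reference state

$$\bar\theta=\sqrt H\,(0,p_H,0,\vartheta),\qquad\bar u=(H,0,0,\sqrt H\upsilon).$$

The *scale* and the *error* of a state $(\theta,u)$ are

$$\lambda=\langle u,e_0\rangle/H,\qquad E=H^{-1/2}\big\|(\theta,u)/\lambda-(\bar\theta,\bar u)\big\| .$$

Given the samples $z'_1,\dots,z'_H$ of client 2, put $\omega=H^{-1/2}\sum_he_{z'_h}$ and update the reference by

$$\vartheta^+=\tfrac12(\vartheta+\upsilon+B\omega),\qquad\upsilon^+=\tfrac12(\upsilon-\vartheta-B\omega).\tag{2}$$

**Lemma 5.2.** *Fix a universal constant $C_0$. Suppose that $(\vartheta,\upsilon)$ is admissible, $\lambda\ge1/2$ and $E\le C_0$. With probability at least $1-CH^5/D$, we have $\|\omega\|=1$ and $|\langle\omega,\vartheta\rangle|+|\langle\omega,\upsilon\rangle|\le2/\sqrt H$, and one round on the actual losses gives*

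$$E^+\le0.9E+C\delta,\qquad\Big|\frac{\lambda^+}\lambda-1\Big|\le\frac C{\sqrt H},\qquad H\Big(\frac{\lambda^+}\lambda-1\Big)\ge\epsilon\log\frac1\delta-C\Big(\frac1\eta+\frac E\delta\Big).$$

The proof is in Appendix D. The first inequality says that the normalized state is attracted to the reference. The last one displays the threshold: the scale grows once $\log H$ dominates $1/\eta$.

## 6 Conclusion

Up to constants, $1/(L\log H)$ is the largest step size at which Scaffold is stable on all problems satisfying A1–A3. Our example uses a very large dimension and a very large $H$. It limits what can be proved under these assumptions, and says little about typical practice. The threshold in fixed dimension and the possibility of almost sure divergence remain open.

## References

- Attia, A., Schliserman, M., Sherman, U., Koren, T. Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274, 2025.
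- Garrigos, G., Cortild, D., Ketels, L., Peypouquet, J. Last-iterate complexity of SGD for convex and smooth stochastic problems. arXiv:2507.14122, 2025.
- Goujaud, B., Taylor, A., Dieuleveut, A. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
- Guo, L., Alghunaim, S., Yuan, K., Condat, L., Cao, J. Achieving linear speedup with ProxSkip in distributed stochastic optimization. arXiv:2310.07983, 2023.
- Harvey, N., Liaw, C., Plan, Y., Randhawa, S. Tight analyses for non-smooth stochastic gradient descent. COLT, 2019.
- Hu, Z., Huang, H. Tighter analysis for ProxSkip. ICML, 2023.
- Karimireddy, S. P., et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.
- Lodhi, H., et al. Text classification using string kernels. JMLR, 2002.
- Mangold, P., Durmus, A., Dieuleveut, A., Moulines, E. Scaffold with stochastic gradients: New analysis with linear speed-up. ICML, 2025.
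- Mangold, P., Moulines, E. A sharper analysis of Scaffold on quadratics. 2025.
- McMahan, B., et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
- Mishchenko, K., Malinovsky, G., Stich, S., Richtárik, P. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! ICML, 2022.
- Schliserman, M., Koren, T. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.
- Shamir, O., Zhang, T. Stochastic gradient descent for non-smooth optimization. ICML, 2013.
- Tang, Y.-P., Peng, G.-J. Characterizing client-independent stationary bias for SCAFFOLD and FedAvg in federated learning. arXiv:2608.26765, 2026.
- Tovmasyan, Z., Hanzely, S., Shulgin, E., Richtárik, P., Stich, S. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.
- Zamani, M., Glineur, F. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

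## A Preliminaries

**Smooth convex functions.** Write $\mathsf D_F(y,x)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle$. If $F$ is convex and $\eta$-smooth, then

$$\|\nabla F(x)-\nabla F(y)\|^2\le2\eta\,\mathsf D_F(y,x).\tag{3}$$

Thus $\nabla F$ is co-coercive, and $\mathrm{Id}-\nabla F$ is nonexpansive when $\eta\le1$. If a sequence follows a nonexpansive recursion up to additive *defects*, its distance to an exact solution is at most the initial distance plus the sum of the norms of the defects.

**Distance to a cone.** Let $\mathcal G$ be finite, let $\mathcal C=\{x:\langle G,x\rangle\le0\ \forall G\in\mathcal G\}$, and let $F=\frac\eta2\operatorname{dist}^2(\cdot,\mathcal C)$. By Moreau's decomposition, $\nabla F(x)$ is a nonnegative combination of elements of $\mathcal G$, of norm $\eta\operatorname{dist}(x,\mathcal C)$. The point $x-\nabla F(x)/\eta$ lies in $\mathcal C$ and is orthogonal to $\nabla F(x)$.

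Suppose that $\bar G\in\mathcal G$, that $q=\bar x-\bar G/\eta\in\mathcal C$, and that $\langle\bar G,q\rangle\ge-s$. Expanding the inner product gives $\langle\nabla F(x)-\bar G,\ x-\nabla F(x)/\eta-q\rangle\ge-s$. Equivalently, for all $x$,

$$\langle\nabla F(x)-\bar G,x-\bar x\rangle\ge\eta^{-1}\|\nabla F(x)-\bar G\|^2-s .\tag{4}$$

**Smoothing.** Given an ideal loss $F$, form $x\mapsto\min_{\|e\|\le2H^{-2}}F(x+e)$. This infimal convolution is convex, has the same smoothness bound, and has gradient $\nabla F(x+e)$ at a minimizing $e$. Convolve it with a $C^\infty$ probability density supported in the ball of radius $H^{-2}$.

The result is convex and $C^\infty$, with the same smoothness bound and bounded derivatives of each order at least two. It vanishes near zero. Its gradient is everywhere within $3H^{-2}$ of $\nabla F$.

## B Stability of Scaffold – Proof of Theorem 4.1

Fix a client and condition on the start of a round. Translate $\theta^\star$ to zero and put

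$$f(x)=\gamma\,\mathsf D_{f_c}(x,0),\qquad\xi=\gamma(\xi_c-\xi^\star_c),\qquad u=H\xi,\qquad g=f+\langle\xi,\cdot\rangle .$$

In this appendix only, $\eta=\gamma L$, $\sigma=\gamma\sigma_\star$ and $\mathsf D=\mathsf D_f$. The local iterates $x_h$, with $x_0=\theta$, are SGD iterates on $g$ with unit step. By (3), the variance $v(x)$ of the stochastic gradient satisfies

$$v(x)\le2v(y)+4\eta\min\{\mathsf D(x,y),\mathsf D(y,x)\},\qquad v(0)\le\sigma^2.\tag{5}$$

**Suffix averages.** Let $\mathbb E_h$ denote conditioning on the first $h$ samples. For any $y$ known at step $h$,

$$\mathbb E_h\|x_{h+1}-y\|^2=\|x_h-y\|^2-2\big(g(x_h)-g(y)+\mathsf D(y,x_h)\big)+\|\nabla g(x_h)\|^2+v(x_h).$$

Smoothness gives $2\mathbb E_hg(x_{h+1})\le2g(x_h)-\|\nabla g(x_h)\|^2+v(x_h)$.

For $0\le s<H$, let $A_s$, $V_s$ and $\bar{\mathsf D}_s(y)$ be the averages over $s\le h<H$ of $\mathbb Eg(x_{h+1})$, $\mathbb Ev(x_h)$ and $\mathbb E\mathsf D(y,x_h)$. Summing the last two relations gives, for $y$ known at step $s$,

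$$A_s-\mathbb Eg(y)+\bar{\mathsf D}_s(y)\le\frac{\mathbb E\|x_s-y\|^2-\mathbb E\|x_H-y\|^2}{2(H-s)}+V_s.\tag{6}$$

Define

$$W_s=\frac{\mathbb E\|x_H-x_s\|^2}{2(H-s)},\qquad P=\sum_{s=1}^{H-1}\frac{V_s}{H-s+1},\qquad Q=\sum_{s=1}^{H-1}\frac{W_s}{H-s+1}.$$

Taking $y=x_s$ in (6) gives

$$A_s-A_{s-1}=\frac{A_s-\mathbb Eg(x_s)}{H-s+1}\le\frac{V_s-W_s}{H-s+1}.$$

Since $A_{H-1}=\mathbb Eg(x_H)$, we obtain $\mathbb Eg(x_H)-A_s\le P$ for all $s$, and $\mathbb Eg(x_H)-A_0\le P-Q$.

**Bound on the noise.** Now take $y=\mathbb E_sx_H$, and write $f_H=\mathbb Ef(x_H)$. By (6) and Jensen's inequality, $\bar{\mathsf D}_s(y)\le P+W_s+V_s$ and $\mathbb Ef(y)\le f_H$. Two applications of (5) give

$$V_s\le4\sigma^2+8\eta f_H+4\eta(P+W_s+V_s).$$

The weights defining $P$ sum to at most $\log H$, and $\eta\log(eH)\le1/32$. Hence $\frac78P\le4\sigma^2\log H+f_H/4+Q/8$, so

$$\mathbb Eg(x_H)-A_0\le5\sigma^2\log H+f_H/2 .$$

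Let $b=\bar{\mathsf D}_0(0)$. By (5), $V_0\le2\sigma^2+b/2$. Add (6) with $s=0$ and $y=0$ to the last display, and multiply by $2H$. This yields

$$\mathbb E\|x_H+u\|^2\le\|\theta\|^2+\|u\|^2-H(b+f_H)+10H\sigma^2\log(eH).\tag{7}$$

**Contraction.** Let $m=\mathbb Ex_H$ and $\bar m=H^{-1}\sum_{h<H}\mathbb Ex_h$. Summing the updates gives

$$m=\theta-u-r_1,\qquad\bar m=\theta-\tfrac{H-1}{2H}u-r_2,$$

where $\|r_i\|^2\le2\eta H^2b$ by (3). Strong convexity gives $\|m\|^2+\|\bar m\|^2\le2(b+f_H)/(\gamma\mu)$.

Solving the two equations shows that $\|u\|\le2M$ and $\|\theta\|\le3M$, where $M=\|m\|+\|\bar m\|+\|r_1\|+\|r_2\|$. Therefore

$$\|\theta\|^2+\|u\|^2\le52\Big(\frac2{\gamma\mu}+4\eta H^2\Big)(b+f_H)\le\varrho^{-1}H(b+f_H).$$

For each client, $x_H+u=\theta^++u^+$, and the vectors $u^+$ sum to zero over clients. Averaging (7) therefore gives $\mathbb E\Psi^{t+1}\le(1-\varrho)\mathbb E\Psi^t+10H\sigma^2\log(eH)$. Iterating proves the theorem. ∎

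## C The Local Trajectories – Proof of Lemma 5.1

For $\tau\in[0,1]$, set

$$k_\tau=1-\tau+\delta^2,\qquad\beta_\tau=\tfrac12e^{-8\tau}.$$

A word of length $h$ has time $\tau=h/H$. For two times, we abbreviate $k=k_\tau$ and $k'=k_{\tau'}$, and likewise for other functions of time. Put

$$\Delta=\log(k'/k),\qquad r=e^{-|\Delta|},\qquad S=\operatorname{sign}(\Delta)(1-r^3).$$

### C.1 Fingerprints of Words

Let $\mathsf w_i=k_{(i-1)/H}^{-2}$, $U_h=H^{-1}\sum_{i\le h}\mathsf w_i^2$ and $U(\tau)=k_\tau^{-3}/3$. Comparing the sum with an integral shows that $U(h/H)-U_h$ is nondecreasing and lies in $[U(0),U(0)+\delta^2]$.

For $v=(z_1,\dots,z_h)$ and $v'=(z'_1,\dots,z'_{h'})$, define recursively

$$K(v,v')=\frac1H\sum_{i,j:\ z_i=z'_j}\mathsf w_i\mathsf w_j\,\rho(v_{i-1},v'_{j-1}),$$

$$\rho(v,v')=r^2\exp\Big(-4(kk')^{3/2}\big[U_{h\wedge h'}-K(v,v')\big]\Big).$$

**Lemma C.1.** *Both kernels are positive semidefinite. Moreover $0\le K\le U_{h\wedge h'}$ and $0<\rho\le r^2$. Both upper bounds are attained when one word is a prefix of the other.*

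*Proof.* We use induction on the maximal length of the words. The bound on $\rho$ for shorter words shows that each summand of $K$ is at most $\min(\mathsf w_i,\mathsf w_j)^2$. Each position of the shorter word is matched at most once, so $K\le U_{h\wedge h'}$ and $\rho\le r^2$. For prefixes, the matches are the pairs $(i,i)$, and equality follows.

If $\rho$ is a Gram matrix on words of length at most $j-1$, then $K$ is a Gram matrix on words of length at most $j$, by (8) below. With $s=\frac32|\Delta|$,

$$\rho(v,v')=e^{-\frac43(s+e^{-s})}\,\exp\Big(4(kk')^{3/2}\big[K(v,v')+U(\tau\wedge\tau')-U_{h\wedge h'}\big]\Big).$$

A nonnegative nondecreasing function of $h\wedge h'$ is a positive semidefinite kernel. The second factor is therefore positive semidefinite, by the Schur product theorem.

For the first factor, take a centered Gaussian process $X$ with covariance $e^{-|x-x'|}$. Its integral over an interval of length $s$ has variance $2(s-1+e^{-s})$. The first factor is thus a positive multiple of the Gram matrix of the random variables $\exp\big(\mathrm i\sqrt{4/3}\int_0^{(3/2)\log k}X\big)$. ∎

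Choose unit vectors $\chi_v$ with Gram matrix $\rho$, and a unit vector $o$ orthogonal to all of them. Let $\mathsf E$ be their span. Then $K$ is the Gram matrix of

$$M_v=H^{-1/2}\sum_{i\le h}\mathsf w_i\,e_{z_i}\otimes\chi_{v_{i-1}}.\tag{8}$$

By the prefix case of Lemma C.1,

$$\|\chi_v-\chi_{v_{h-i}}\|^2\le4\ell/(H\delta^2)\le\delta^4\qquad\text{for }i\le\ell.\tag{9}$$

### C.2 The Deterministic Path

Fix a $C^\infty$ function $\varphi$ with $\varphi(x)=x$ on $[0,1]$ and $\varphi=-1$ on $[2,\infty)$. Define $m_\tau\in L^2(0,\infty)$ by

$$m_\tau(s)=\varphi(k_\tau/s)-\varphi(4/s).$$

Dots denote derivatives in $\tau$. Scaling gives $\|m_\tau\|\le C$, $\|\dot m_\tau\|\le Ck^{-1/2}$ and $\|\ddot m_\tau\|\le Ck^{-3/2}$. In particular, $\|m_\tau-m_{\tau'}\|\le C(1-r)$.

Consider the smooth function

$$J(\Delta)=\Delta+\int_0^\infty\varphi'(x)\varphi(xe^\Delta)\frac{dx}x,\qquad J'(\Delta)=1+\int_0^2\varphi'(xe^{-\Delta})\varphi'(x)\,dx .$$

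It equals a constant $J_\infty$ on $[\log2,\infty)$. It is bounded above on $\mathbb R$, and $J'(0)>0$. Since $S=3\Delta+O(\Delta^2)$,

$$J(\Delta)\le J(0)+\tfrac13J'(0)S+C(1-r)^2\qquad\text{for all }\Delta .$$

A change of variables gives $\langle-\dot m_\tau,m_{\tau'}\rangle=J(\Delta)-J_\infty+\log(4/k')$. Writing $j_\tau=J(0)-J_\infty+\log(4/k_\tau)$, we deduce

$$\langle-\dot m_\tau-8m_\tau,m_{\tau'}\rangle\le j_{\tau'}+\tfrac13J'(0)S+C(1-r)^2-4\|m_\tau\|^2-4\|m_{\tau'}\|^2,\tag{10}$$

with equality when $\tau=\tau'$.

For a small constant $\epsilon$, fixed in Appendix C.4, set

$$p(\tau)=\big(200e^{-8\tau},\ \beta_\tau k_\tau^2\sqrt{U(0)},\ \sqrt\epsilon\,m_\tau\big),\qquad n(\tau)=-\dot p(\tau)-8p(\tau),$$

$$\phi(\tau)=\tfrac12+\tfrac16\beta_\tau^2+\epsilon\big(j_\tau-8\|m_\tau\|^2\big).$$

Let $p_h,n_h,\phi_h$ be the values at $\tau=h/H$, and let $\mathsf P$ be the span of the vectors $p_h$ and $n_h$. Then

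$$\langle n_h,p_{h'}\rangle=2\beta\beta'kk'^2U(0)+\epsilon\langle-\dot m_\tau-8m_\tau,m_{\tau'}\rangle.\tag{11}$$

The last two components of $p(\tau)$ have joint norm at most one. Hence

$$\langle p_H-p_0,p_h\rangle\le-200^2e^{-8}(1-e^{-8})+2\le-1 .$$

Equations (10) and (11) at $\tau=\tau'=1$ give the rest of (iv). The claims on $p,n,\phi$ in (ii) and (iii) follow from $\|\dot p\|\le C/\delta$, $\|\ddot p\|\le C/\delta^3$ and $|\dot\phi|\le C/\delta^2$.

### C.3 The Random Path

Define

$$\pi_\tau=\sqrt{\tfrac89\beta_\tau^2+\tfrac83\epsilon J'(0)},\qquad b_\tau=\tfrac{16}3\Big(4\epsilon\|m_\tau\|^2-\tfrac1{12}\beta_\tau^2\Big).$$

For small $\epsilon$, we have $\pi_\tau\le1/2$ and $|b_\tau|\le1/4$. Let $I_\tau$ be uniform on $\{1,\dots,\mathsf L\}$, where $\mathsf L$ is drawn as follows.

| $\mathsf L$ | $R^2$ | $R^3$ | $\lceil R^4k_\tau^{-3}\rceil$ | $R^6$ | $R^7$ |
|---|---|---|---|---|---|
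| probability | $\frac14+b_\tau$ | $\frac14-\frac{\pi_\tau}2$ | $\pi_\tau$ | $\frac14-\frac{\pi_\tau}2$ | $\frac14-b_\tau$ |

Both $q_\tau(i)=\mathbb P(I_\tau=i)\le R^{-2}$ and $Q_\tau(i)=\mathbb P(I_\tau\ge i)$ are nonincreasing in $i$.

Take $I_\tau$ and $I_{\tau'}$ independent. Draws from different columns are ordered like their columns, except with probability $O(1/R)$. Within a column other than the middle one, $I_\tau\le I_{\tau'}$ has probability $\frac12+O(1/R)$. Within the middle column, it has probability $(1-S)/2+O(1/R)$. Summing these cases gives

$$V:=\sum_iq_\tau(i)Q_{\tau'}(i)=\tfrac12+\tfrac34(b_\tau-b_{\tau'})-\tfrac12\pi\pi'S+O(1/R).\tag{12}$$

Let $A(i)=(1-(i-1)/R)_+$. The letter of *age* $i$ in $v$ is $z_{h+1-i}$. Define

$$y_v=\sqrt H\beta k^2M_v+\sum_{i=1}^\ell e_{z_{h+1-i}}\otimes\Big[A(i)\Big(\frac o2-\beta\chi_{v_{h-i}}\Big)+Q_\tau(i)\frac o2\Big],$$

$$g_v=\frac{2\beta k}{\sqrt H}M_v+\sum_{i=1}^\ell e_{z_{h+1-i}}\otimes\Big[\frac{\mathbf 1_{i\le R}}R\Big(\frac o2-\beta\chi_{v_{h-i}}\Big)+q_\tau(i)\frac o2\Big].$$

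Since $\|M_v\|^2=U_h\le k^{-3}$ and $U_\ell\le C\ell/H$, the remaining bounds in (iii) hold.

We now check (ii), starting with the sums over $i$. We have $A(i)-A(i+1)=\mathbf 1_{i\le R}/R$, $Q_\tau(i)-Q_\tau(i+1)=q_\tau(i)$ and $A(1)=Q_\tau(1)=1$. With $\tau$ frozen and the factor $1-8/H$ ignored, these sums and the term $-e_{z_{h+1}}\otimes o$ therefore contribute exactly $-\beta e_{z_{h+1}}\otimes\chi_{v_h}$ to the defect.

The derivative of $\beta k^2$ is $-8\beta k^2-2\beta k$. So the terms involving $M$ contribute $+\beta e_{z_{h+1}}\otimes\chi_{v_h}+O(\delta^{-3}/H)$, and the leading contributions cancel.

For each $i$, the function $\tau\mapsto Q_\tau(i)$ has total variation at most $C/\delta$, because the probabilities in the table are $(C/\delta)$-Lipschitz and the middle value of $\mathsf L$ is monotone. The changes in $\tau$ and the factor $1-8/H$ thus add at most $C\ell/\delta$ in total. The sum of all defects is below $\delta\sqrt H$, which proves (ii).

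### C.4 The Convexity Inequalities

Fix $v,v'$ and write $\rho=\rho(v,v')$. Let $\sigma(i)$ be the age in $v'$ of the letter that has age $i$ in $v$. Give absent letters distinct ages above $H$, so that $\sigma$ is injective. We bound the inner product of $y_{v'}$ with each of the three parts of $g_v$.

**The part with $\mathbf 1_{i\le R}$.** Since $\beta\beta'\rho\le1/4$, the quantity

$$\tfrac14-\beta\beta'\rho+A(\sigma(i))\big(\tfrac14+\beta\beta'\rho\big)$$

is nonnegative. Up to $O(\delta^2)$, it bounds the inner product of $o/2-\beta\chi_{v_{h-i}}$ with the corresponding block of $y_{v'}$.

Indeed, if $\sigma(i)\le\ell$, this follows from (9), from $Q_{\tau'}\le1$, and from $k'^2\mathsf w_{h'+1-\sigma(i)}=1+O(\delta^2)$. If $\sigma(i)>\ell$, the inner product is nonpositive, because fingerprints have nonnegative inner products.

As $\sum_iA(\sigma(i))\le(R+1)/2$, this part contributes at most $\frac38-\frac12\beta\beta'\rho+O(\delta^2)$.

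**The part with $q_\tau$.** It contributes

$$\tfrac14\sum_iq_\tau(i)\big[A(\sigma(i))+Q_{\tau'}(\sigma(i))\big]\le\tfrac14V+O(1/R),$$

by the rearrangement inequality.

**The part with $M_v$.** It contributes $2\beta\beta'kk'^2K(v,v')+O(\delta^2)$.

**Combining the terms.** View $2kk'^2K-\rho/2$ as a function of $K\le U_{h\wedge h'}$. Its derivative is $2kk'^2-2(kk')^{3/2}\rho$. This is nonnegative, since $\rho\le r^2\le\sqrt{k'/k}$. Including the first term of (11), we get

$$\begin{aligned}2kk'^2\big(K+U(0)\big)-\tfrac12\rho&\le2kk'^2U(\tau\wedge\tau')-\tfrac12r^2\\&=\tfrac16-\tfrac16(1-r)^2+\tfrac13\operatorname{sign}(\Delta)\,r(1-r)\\&\le\tfrac16+\tfrac19S-\tfrac1{18}(1-r)^2 .\end{aligned}$$

The last line uses $3r(1-r)=(1-r^3)-(1-r)^3$.

Add these estimates to (10)–(12) and substitute the definition of $b_\tau$. This gives

$$\begin{aligned}\langle n_h,p_{h'}\rangle+\langle g_v,y_{v'}\rangle\le{}&\phi_{h'}-\frac{(\beta-\beta')^2}{12}-\Big(\frac{\beta\beta'}{18}-C\epsilon\Big)(1-r)^2\\&+\Big(\frac{\beta\beta'}9+\frac{\epsilon J'(0)}3-\frac{\pi\pi'}8\Big)S+O(\delta^2).\end{aligned}$$

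For positive $x,x',e$,

$$0\le\sqrt{(x^2+e)(x'^2+e)}-xx'-e\le\frac{e(x-x')^2}{2xx'}.$$

The coefficient of $S$ is therefore $O(\epsilon|\tau-\tau'|^2)=O(\epsilon(1-r)^2)$. Since $\beta\beta'\ge e^{-16}/4$, a sufficiently small universal $\epsilon$ gives the upper bound in (i).

When $v=v'$, we have $\sigma(i)=i$, $\rho=r=1$ and $K=U_h$. Also $Q_\tau(i)\ge1-1/R$ for $i\le R$. Every inequality above is then an equality up to $O(\delta^2)$, which gives the lower bound. ∎

## D Analysis of One Round – Proof of Lemma 5.2

Divide the state by $\lambda$. The ideal dynamics commute with this scaling. We study them first and return to the actual losses in Step 5.

Put $\Delta\theta=\theta-\bar\theta$ and $\Delta u=u-\bar u$. The height of $u$ is exactly $H$. Let $x^h=(a^h,p^h,y^h,w^h)$ and $x'^h$ be the ideal local iterates, with samples $z_h$ and $z'_h$. By nonexpansiveness, their norms are at most $\|\theta\|+\|u\|\le3H$.

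We work on the event where the following hold.

- The samples of each client are distinct.
- For every $h<H$, block $z_{h+1}$ of $y^h$ has norm at most one.
- At every index $z'_h$, the vectors $\sqrt H\vartheta$ and $\upsilon$, and the $w$-parts of $\theta$ and $u$, have entries of size at most $1/H$.

A vector of norm at most $3H$ has at most $9H^4$ entries or blocks larger than $1/H$. Each sample is independent of the vector tested against it. The event therefore fails with probability at most $CH^5/D$. It implies the claims on $\omega$.

**Step 1: the reset.** Let $\tilde x^h$ be gradient descent on $F_{\rm reset}$ from $\bar\theta$. We claim that

$$\|\tilde x^\ell-\sqrt H(0,p_0,0,0)\|\le C\delta\sqrt H.\tag{13}$$

Divide by $\sqrt H$ and keep only the blocks $(p,w)$. At a cost of $\delta$, assume that $\|\vartheta\|=W$. The point $P=(p_0,-\langle\nu,p_0\rangle\vartheta/W)$ lies on the boundary of $\mathcal K$, and

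$$(p_H,\vartheta)-P=\|p_H-p_0\|\,(\nu,\vartheta/W)$$

is an outward normal there. Hence $P+(1-\eta/2)^h\big((p_H,\vartheta)-P\big)$ follows the recursion with defects at most $C\delta^3$. After $\delta^{-2}$ steps, this sequence is within $\delta$ of $P$.

Starting from $P$, the exact recursion stays in $\mathcal K$, fixes $p_0$, and multiplies $w$ by $1-\delta^3$ at each step. Since $\ell=\delta^{-42}$, (13) follows.

The height and the $y$-part of $\tilde x^h$ are zero. Raising the height by $C/\delta$ puts $\tilde x^h$ in every $\mathcal C_z$, by Lemma 5.1(iii). Thus $\tilde x^h$ follows the full recursion of client 1 with defects at most $C/\delta$, and

$$\|x^h-\tilde x^h\|\le\|\Delta\theta\|+\delta\sqrt H\qquad\text{for }h\le\ell.\tag{14}$$

**Step 2: tracking.** Let $v=(z_1,\dots,z_H)$. For $h\ge\ell$, set

$$\bar x^h=\Big(\phi_h-\frac2\eta+C_1\delta^2,\ \sqrt Hp_h,\ y_{v_h},\ -\frac{\upsilon}{\delta^3\sqrt H}\Big).$$

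For $h<H$, let $z=z_{h+1}$ and $\bar G=G_{v_h,z}$. By Lemma 5.1(iii), any two generators $G_{\cdot,z}$ have inner product $2+O(\delta^3)$. Moreover, block $z$ of $y_{v_h}$ vanishes.

Lemma 5.1(i) and $\eta\ge\delta$ now show that, for a large enough universal $C_1$, the point $q=\bar x^h-\bar G/\eta$ lies in $\mathcal C_z$ and satisfies $\langle\bar G,q\rangle\ge-C\delta^2$. So (4) applies.

By Lemma 5.1(iv), $\bar x^h\in\mathcal K$. Hence $\nabla F_{\rm reset}(\bar x^h)+\bar u/H=e_0$. By Lemma 5.1(ii), the defects

$$d_h=\bar x^{h+1}-(1-\tfrac8H)\bar x^h+\bar G+e_0$$

satisfy $\sum_h\|d_h\|\le C\delta\sqrt H$.

Let $\zeta_h=x^h-\bar x^h$. Let $A_1$ be the gradient of $\frac\eta2\operatorname{dist}^2(\cdot,\mathcal C_z)$ at $x^h$, minus $\bar G$. Let $A_2=\nabla F_{\rm reset}(x^h)-\nabla F_{\rm reset}(\bar x^h)$. Then

$$\zeta_{h+1}=(1-\tfrac8H)\zeta_h-A_1-A_2-\Delta u/H-d_h .$$

By (4) and co-coercivity,

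$$\langle A_1+A_2,\zeta_h\rangle\ge3\big(\|A_1\|^2+\|A_2\|^2\big)-C\delta^2 .$$

Consequently,

$$\|\zeta_{h+1}\|\le\sqrt{(1-\tfrac8H)^2\|\zeta_h\|^2+C\delta^2}+\|\Delta u\|/H+\|d_h\| .$$

For nonnegative numbers, $\sqrt{(x+y)^2+s}\le x+\sqrt{y^2+s}$. Induction therefore gives

$$\|\zeta_h\|\le(1-\tfrac8H)^{h-\ell}\|\zeta_\ell\|+\tfrac18\|\Delta u\|+C\delta\sqrt H .$$

By (13) and (14), $\|\zeta_\ell\|\le\|\Delta\theta\|+C\delta\sqrt H$. Thus $\|\zeta_h\|\le C(E+\delta)\sqrt H$ throughout, and

$$x^H=\sqrt H(0,p_H,0,0)+X,\qquad\|X\|\le\tfrac18\big(\|\Delta\theta\|+\|\Delta u\|\big)+C\delta\sqrt H.\tag{15}$$

**Step 3: the final height.** Let $H-\sqrt H\le h<H$. Choose a word $v'$ whose $H$ letters index the smallest blocks of $y^h$. These blocks have total squared norm at most $9H^3/D\le1$. For $G=G_{v',z_{h+1}}$, Step 2 and Lemma 5.1(iii)–(iv) give

$$\langle G,x^h\rangle\ge\Lambda-a^h,\qquad\Lambda=2\epsilon\log(1/\delta)-C(1+E/\delta).$$

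Every generator has height $-1$ and norm at most two. Thus $\operatorname{dist}(x^h,\mathcal C_{z_{h+1}})\ge(\Lambda-a^h)/2$. The gradient of the wall term is a nonnegative combination of generators, so its height is at most $-\eta(\Lambda-a^h)/4$.

Since $|a^h|\le C\sqrt H$, it follows that

$$a^{h+1}\ge a^h+\tfrac\eta4(\Lambda-a^h)-2 .$$

Iterating over the last $\lfloor\sqrt H\rfloor$ steps gives

$$a^H\ge\Lambda-8/\eta-1.\tag{16}$$

**Step 4: client 2.** Consider a run of client 2 from either $\theta$ or $\bar\theta+e_0/\eta'$, with the same $u$ and the same samples. Each sampled coordinate of $w$ is sampled for the first time, so its current value is at most $2/H$ in size. The height therefore satisfies

$$a'^{h+1}=(1-\eta')a'^h+1+O(\eta'/H).$$

For the first run, this gives $a'^H\le C/\eta$. In the second run, the height stays at $1/\eta'+O(1/H)$, and each gradient step adds $B+O(1/H)$ to the sampled coordinate. Comparing the two runs by nonexpansiveness yields

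$$x'^H=\sqrt H(0,p_H,0,\vartheta+\upsilon+B\omega)+\Delta u+X',\qquad\|X'\|\le\|\Delta\theta\|+C/\eta.\tag{17}$$

**Step 5: aggregation.** Steps 1, 2 and 4 show that all ideal local iterates have norm at most $C\sqrt H$. They therefore follow the normalized actual recursions, which are nonexpansive, with defects at most $C\gamma\mu\sqrt H+3H^{-2}/\lambda$. These defects sum to at most one, since $\gamma\mu\le H^{-7/4}$. Up to constants, (15)–(17) and the bound on $a'^H$ hold for the actual endpoints too.

By (1) and (2),

$$\theta^+-\bar\theta^+=\tfrac12(X+\Delta u+X'),\qquad u^+-\bar u^+=\tfrac12(X+\Delta u-X').$$

The squared norms sum to $\frac12(\|X+\Delta u\|^2+\|X'\|^2)$. For real $x,y$,

$$\tfrac12\big[(x/8+9y/8)^2+x^2\big]\le\tfrac{45}{64}(x^2+y^2).$$

Hence

$$\|(\theta^+,u^+)-(\bar\theta^+,\bar u^+)\|\le(0.9E+C\delta)\sqrt H .$$

The height coordinate gives $|\lambda^+/\lambda-1|\le C/\sqrt H$. Renormalizing by the new scale sets the height of $u^+$ to $H$ exactly, and moves the remaining coordinates by at most $C$ in norm. Thus $E^+\le0.9E+C\delta$.

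Finally, $H(\lambda^+/\lambda-1)=(a^H-a'^H)/2$. Inequality (16) and $a'^H\le C/\eta$ give the last claim. ∎

## E Divergence – Proofs of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* Items 1 and 2 were checked in Section 5.2. Choose $D\ge H^5$ so large that the failure probability in Lemma 5.2 is at most $\alpha$.

The initial state is $\theta^0=0$, $u^0=He_0$, so $\lambda_0=1$. Choose $(\vartheta_0,\upsilon_0)$ with Gram matrix $\Sigma$. Then $E_0\le C_0$ for a universal $C_0\ge1$.

Suppose that the event of Lemma 5.2 has occurred in every round so far. We check that the hypotheses of the lemma persist.

- By (2), the Gram matrix $\Sigma_t$ of $(\vartheta_t,\upsilon_t)$ satisfies $\Sigma_{t+1}-\Sigma=\mathbf A(\Sigma_t-\Sigma)\mathbf A^\top+O(H^{-1/2})$. Since $\|\mathbf A\|^2=1/2$, we get $\Sigma_t=\Sigma+O(H^{-1/2})$, and the pair remains admissible.
- The error remains at most $C_0$, and $E_t\le0.9^tC_0+C\delta$. Hence $E_t\le C\delta$ for $t\ge t_0=\lceil10\log(1/\delta)\rceil$.
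- For $t\le t_0$, we have $\lambda_t\ge(1-C/\sqrt H)^{t_0}\ge1/2$.

For $t\ge t_0$, we use $\log(1/\delta)\ge(\log H)/200\ge C_\star/(600\eta)$. If $C_\star$ is large enough, Lemma 5.2 gives

$$H\Big(\frac{\lambda_{t+1}}{\lambda_t}-1\Big)\ge\frac{\epsilon C_\star}{600\eta}-\frac C\eta\ge1 .$$

The scale thus stays above $1/2$ and grows by a factor of at least $1+1/H$ in each round.

By successive conditioning, the first $T$ events all occur with probability at least $(1-\alpha)^T$. On this event, for $H\le t\le T$, the $w$-part of $\theta^t$ gives

$$\|\theta^t\|\ge\lambda_t\sqrt H\,(W-C\delta)\ge6\lambda_t\ge3(1+1/H)^{t-t_0}\ge(1+1/H)^t,$$

where we used $t_0\le H$. ∎

*Proof of Corollary 4.3.* For the upper bound, take $\gamma L=1/(32\log\kappa)$ and $H=\lceil32\sqrt\kappa\log\kappa\rceil$. For large $\kappa$, we have $eH\le\kappa$. Theorem 4.1 then applies with $\varrho^{-1}\le624\sqrt\kappa$.

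Conversely, let $(\gamma,H)$ be $A$-accelerated. If all losses equal $\mu\|\theta\|^2/2$, then

$$\|\theta^T\|^2=(1-\gamma\mu)^{2HT}\|\theta^0\|^2\ge e^{-4\gamma\mu HT}\|\theta^0\|^2 .$$

It follows that $H\ge\sqrt\kappa/(4A\gamma L)\ge\kappa^{1/4}$ for large $\kappa$.

If $H>\kappa^{4/7}$, the claimed lower bound already holds for large $\kappa$. Otherwise $\gamma\mu\le1/\kappa\le H^{-7/4}$, and Theorem 4.2 forces $\gamma L<C_\star/\log H\le4C_\star/\log\kappa$. Substituting this into $H\ge\sqrt\kappa/(4A\gamma L)$ completes the proof. ∎
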